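\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the concentration of $1$-Lipschitz maps]
{A short proof of the exponential and Gaussian concentration of $1$-Lipschitz maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Funano's inequalities, with all of his constants, for $1$-Lipschitz maps from mm-spaces with exponential or Gaussian concentration to finite-dimensional Hadamard manifolds. They all follow from a single tail estimate, which is obtained by applying Fubini's theorem to a random direction.
\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper concerns the concentration of a $1$-Lipschitz map around its center of mass. Throughout, $X=(X,d_X,\mu_X)$ is an \emph{mm-space}, that is, $d_X$ is a complete separable metric and $\mu_X$ is a Borel probability measure. The target $N$ is an \emph{Hadamard manifold} of dimension $m\geq 1$, so it is complete and simply connected, with sectional curvature at most zero. If $f:X\to N$ is Borel and $f_*(\mu_X)$ has a finite second moment, then the function
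\[
 N\ni y\mapsto \int_X d_N(y,f(x))^2\,d\mu_X(x)
\]
has a unique minimizer (\cite[Proposition 4.3]{sturm}), called the \emph{expectation} $\mathbb{E}(f)$. The quantity to be estimated is
\[
 P_f(r):=\mu_X(\{x\in X\mid d_N(f(x),\mathbb{E}(f))\geq r\}).
\]

When $X$ is a closed connected Riemannian manifold $M$ with normalized volume and $f$ is $1$-Lipschitz, M.~Gromov \cite[Section $3\frac12.41$]{gromov} showed that $P_f(r)\leq m/(\lambda_1(M)r^2)$, where $\lambda_1(M)$ is the spectral gap of the Laplacian. His question about exponential and Gaussian versions of this bound was answered by K.~Funano \cite{funano}.

Funano's theorem is stated in terms of the \emph{concentration function}
\[
 \alpha_X(r):=\sup\{\mu_X(X\setminus A_r)\mid A\subset X\text{ Borel},\ \mu_X(A)\geq 1/2\},
\]
where $A_r$ is the open $r$-neighbourhood of $A$. This function is non-increasing and at most $1/2$. The hypothesis is that, for some $C_X,c_X,p>0$,
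\begin{equation}\label{hyp}
 \alpha_X(r)\leq C_Xe^{-c_Xr^p}\qquad\text{for all }r>0.
\end{equation}
With the abbreviations $\omega_m:=\sqrt{\pi}\,e^{(m+1)/(4m-2)}$ and $\tau_m:=2+e^{1/(4m-2)}$, his constants are
\begin{align*}
 A_{m,X}&:=1+\tfrac14\omega_m\tau_m\max\{1,2C_X\}e^{2C_X},
 &\widetilde A_{m,X}&:=1+\tfrac12\omega_m\tau_mC_X,\\
 B_{m,X}&:=1+\tfrac12\omega_m\max\{e^{(\pi C_X)^2/2},2C_Xe^{(\pi C_X)^2}\},
 &\widetilde B_{m,X}&:=1+\omega_mC_X.
\end{align*}

\begin{thm}[{Funano \cite[Theorem 1.1]{funano}}]\label{funano}
Assume \eqref{hyp}, and let $f:X\to N$ be $1$-Lipschitz and $r>0$.
\begin{enumerate}
\item[$(1)$] For $p=1$,
\[
 P_f(r)\leq\min\{A_{m,X}e^{-(c_X/\sqrt{2m})r},\ \widetilde A_{m,X}e^{-(c_X/(2\sqrt{2m}))r}\}.
\]
\item[$(2)$] For $p=2$,
\[
 P_f(r)\leq\min\{B_{m,X}e^{-(c_X/(8m))r^2},\ \widetilde B_{m,X}e^{-(c_X/(16m))r^2}\}.
\]
\end{enumerate}
\end{thm}

We deduce these four bounds from the following stronger statement. Put
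\[
 I_X:=\int_0^\infty\alpha_X(s)\,ds
 \qquad\text{and}\qquad
 D_X:=(1+2C_X)\max\{1,5C_X\}.
\]

\begin{thm}\label{main}
Let $f:X\to N$ be $1$-Lipschitz.
\begin{enumerate}
\item[$(1)$] If $I_X<\infty$ and $f_*(\mu_X)$ has a finite second moment, then
\begin{equation}\label{key}
 P_f\big(\sqrt{2m}\,(I_X+s)\big)\leq 5\alpha_X(s)\qquad\text{for all }s>0.
\end{equation}
\item[$(2)$] If \eqref{hyp} holds with some $p\geq1$, then the assumptions of $(1)$ are satisfied, and
\begin{equation}\label{power}
 P_f(r)\leq D_X\exp\big(-2^{1-p}c_X(r/\sqrt{2m})^p\big)\qquad\text{for all }r>0.
\end{equation}
\end{enumerate}
\end{thm}

The proof in \cite{funano} bounds all moments of $d_N(f,\mathbb{E}(f))$ in two different ways, by the method of M.~Ledoux and K.~Oleszkiewicz \cite{ledole}. It then sums the moments into a Laplace transform, estimates the resulting Gaussian integrals, and chooses the Laplace parameter, separately for $p=1$ and $p=2$. We avoid all of these steps by working with the tail itself. In $\mathbb{R}^m$, a point of norm at least $r$ lies in at least one fifth of the half-spaces $\{v\mid u\cdot v\geq r/\sqrt{2m}\}$, $|u|=1$. Each of these half-spaces has small measure by the concentration of real functions, and Fubini's theorem gives \eqref{key}.

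The ingredients have earlier sources. The passage from $N$ to a tangent space is Gromov's \cite[Section 13]{gromovcat} and is also used in \cite{funano}. One-dimensional projections are the basis of \cite{ledole} and \cite{funano}. Averaging a tail probability against the measure of a spherical cap is a known device. A.~Sankar, D.~Spielman and S.-H.~Teng use it for the inverse of a random matrix \cite[proof of Theorem 3.3]{sst}, and S.~Bahmani \cite[Lemma 1]{bahmani} has a version for moments of norms. The contribution here is the observation that this device can replace the whole moment computation in \cite{funano}, with no loss in any constant.

\section{Preliminaries}

The three lemmas in this section are known, and we include their proofs.

\subsection{Concentration of $1$-Lipschitz functions}

Let $\varphi:X\to\mathbb{R}$ be $1$-Lipschitz and let $a$ be a median of $\varphi$, so that $\{\varphi\leq a\}$ and $\{\varphi\geq a\}$ both have measure at least $1/2$. For $s>0$, the open $s$-neighbourhoods of these sets lie in $\{\varphi<a+s\}$ and $\{\varphi>a-s\}$ respectively. Hence
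\begin{equation}\label{levy}
 \mu_X(\{\varphi\geq a+s\})\leq\alpha_X(s),\qquad
 \mu_X(\{\varphi\leq a-s\})\leq\alpha_X(s).
\end{equation}

\begin{lem}[{cf.~\cite[Section 1.3]{ledoux}}]\label{scalar}
If $\varphi:X\to\mathbb{R}$ is $1$-Lipschitz with mean zero, then $\mu_X(\{\varphi\geq I_X+s\})\leq\alpha_X(s)$ for all $s>0$.
\end{lem}

\begin{proof}
The second inequality in \eqref{levy} gives
\[
 a=\int_X(a-\varphi)\,d\mu_X\leq\int_0^\infty\mu_X(\{a-\varphi\geq t\})\,dt\leq I_X.
\]
Now apply the first.
\end{proof}

\subsection{Expectation of a map to an Hadamard manifold}

We use the following textbook consequences of the Cartan--Hadamard theorem, Rauch's comparison theorem and the first variation formula (\cite[Chapter 1]{ce}). For $b\in N$, the map $\exp_b:T_bN\to N$ is a diffeomorphism with $1$-Lipschitz inverse. For $z\in N$, we have $|\exp_b^{-1}z|=d_N(b,z)$, and the gradient of $d_N(\cdot,z)^2$ at $b$ is $-2\exp_b^{-1}z$.

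\begin{lem}[{cf.~\cite[Section 13]{gromovcat}}]\label{tangent}
Let $f:X\to N$ be $1$-Lipschitz, and suppose that $f_*(\mu_X)$ has a finite second moment. Then there is a $1$-Lipschitz map $F:X\to\mathbb{R}^m$ with mean zero such that $|F|=d_N(f,\mathbb{E}(f))$.
\end{lem}

\begin{proof}
Put $b:=\mathbb{E}(f)$ and $F:=\exp_b^{-1}\circ f$, with values in $T_bN\cong\mathbb{R}^m$. Only the mean needs to be checked. For $d_N(y,b)\leq1$, the gradient in $y$ of $d_N(y,f(x))^2$ has norm at most $2(1+|F(x)|)$, which is integrable. We may therefore differentiate $\int_Xd_N(y,f)^2\,d\mu_X$ under the integral sign at its minimizer $y=b$. This gives $-2\int_XF\,d\mu_X=0$.
\end{proof}

\subsection{The measure of a spherical cap}

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb{S}^{m-1}\subset\mathbb{R}^m$.

\begin{lem}[{cf.~\cite{dixon}, \cite[Lemma B.1]{sst}}]\label{cap}
For every $v\in\mathbb{R}^m$,
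\[
 \sigma(\{u\in\mathbb{S}^{m-1}\mid u\cdot v\geq|v|/\sqrt{2m}\})\geq1/5.
\]
\end{lem}

\begin{proof}
The cases $m=1$ and $v=0$ are clear, so we may assume that $m\geq2$ and $v=(1,0,\dots,0)$. Write $u=g/|g|$, where $g=(g_1,g')$ is a standard Gaussian vector in $\mathbb{R}\times\mathbb{R}^{m-1}$. Then $|u_1|<1/\sqrt{2m}$ if and only if $|g_1|<|g'|/\sqrt{2m-1}$. The density of $g_1$ is at most $1/\sqrt{2\pi}$, and the mean of $|g'|$ is at most $\sqrt{m-1}$. Conditioning on $g'$, we see that this event has probability at most
\[
 \frac{2}{\sqrt{2\pi}}\sqrt{\frac{m-1}{2m-1}}<\frac1{\sqrt\pi}<\frac35.
\]
By symmetry, $\{u_1\geq1/\sqrt{2m}\}$ carries half of the remaining probability.
\end{proof}

\section{Proof of the main theorem}

In this section we drop the subscript $X$ from $\mu_X$, $\alpha_X$, $I_X$, $C_X$, $c_X$ and $D_X$.

\begin{proof}[Proof of Theorem $\ref{main}$]
(1) Take $F$ from Lemma \ref{tangent} and consider the closed set
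\[
 S:=\{(x,u)\in X\times\mathbb{S}^{m-1}\mid u\cdot F(x)\geq I+s\}.
\]
For each $u$, the function $u\cdot F$ is $1$-Lipschitz with mean zero, so the section of $S$ at $u$ has $\mu$-measure at most $\alpha(s)$ by Lemma \ref{scalar}. For each $x$ with $|F(x)|\geq\sqrt{2m}\,(I+s)$, the section of $S$ at $x$ has $\sigma$-measure at least $1/5$ by Lemma \ref{cap}. By Fubini's theorem,
\[
 \tfrac15P_f\big(\sqrt{2m}\,(I+s)\big)\leq(\mu\times\sigma)(S)\leq\alpha(s).
\]

(2) By \eqref{hyp}, $I$ is finite. So is the second moment of $f_*(\mu)$, by \eqref{levy} applied to $d_N(y,f)$ for a fixed $y\in N$. Since $2\alpha\leq1$, we have $\int_0^s\alpha\leq s$ and $\alpha\leq2\alpha/(1+2\alpha)$. Using \eqref{hyp} and substituting $w=cs^p$, we get
\begin{align*}
 cI^p=\int_0^\infty cp\Big(\int_0^s\alpha\Big)^{p-1}\alpha(s)\,ds
 &\leq\int_0^\infty cps^{p-1}\alpha(s)\,ds\\
 &\leq\int_0^\infty\frac{2Ce^{-w}}{1+2Ce^{-w}}\,dw=\log(1+2C).
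\end{align*}
Put $t:=r/\sqrt{2m}$ and $s:=\max\{t-I,0\}$. By convexity, $s^p\geq2^{1-p}t^p-I^p$. Using (1) if $s>0$, and $P_f\leq1$ if $s=0$, we obtain
\[
 P_f(r)\leq\max\{1,5C\}e^{-cs^p}
 \leq\max\{1,5C\}e^{cI^p}e^{-2^{1-p}ct^p}
 \leq De^{-2^{1-p}ct^p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem $\ref{funano}$]
The right-hand side of \eqref{power} is $De^{-cr/\sqrt{2m}}$ for $p=1$ and $De^{-cr^2/(4m)}$ for $p=2$. Since $P_f\leq P_f^{1/2}\leq P_f^{1/4}$, it suffices to check that
\begin{equation}\label{constants}
 D\leq A_{m,X},\qquad
 D^{1/2}\leq\widetilde A_{m,X},\qquad
 D^{1/2}\leq B_{m,X},\qquad
 D^{1/4}\leq\widetilde B_{m,X}.
\end{equation}
We have $\omega_m>\sqrt\pi\,e^{1/4}>2.2$ and $\tau_m>3$. Together with $e^x\geq ex$ and $e^{x^2/2}\geq x$, these give
\begin{gather*}
 A_{m,X}\geq1+3.3Ce^{2C}\geq\max\{1+2C,\,1+17C^2\},\\
 \widetilde A_{m,X}\geq1+3.3C,\qquad B_{m,X}\geq1+3.3C,\qquad
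 \widetilde B_{m,X}\geq1+2.2C.
\end{gather*}
As $D=\max\{1+2C,\,5C+10C^2\}$, the first inequality in \eqref{constants} follows from $5C\leq1+7C^2$. The other three follow from
\[
 D\leq1+5C+10C^2\leq(1+3.3C)^2\leq(1+2.2C)^4.\qedhere
\]
\end{proof}

\section{Applications and remarks}

We first return to the setting of Gromov's question.

\begin{cor}
Let $M$ be a closed connected Riemannian manifold with normalized volume, and let $f:M\to N$ be $1$-Lipschitz. Then, for all $r>0$,
\[
 P_f(r)\leq15\,e^{-\sqrt{\lambda_1(M)/(2m)}\,r/3}.
\]
If $\mathrm{Ric}_M\geq\kappa>0$, then also $P_f(r)\leq15\,e^{-\kappa r^2/(8m)}$.
\end{cor}

\begin{proof}
It is known that $\alpha_M(r)\leq e^{-\sqrt{\lambda_1(M)}\,r/3}$, and that $\alpha_M(r)\leq e^{-\kappa r^2/2}$ under the curvature assumption (\cite{milgro}, \cite[Theorems 3.1 and 2.4]{ledoux}). Apply \eqref{power} with $C_X=1$.
\end{proof}

Since the distance to the expectation is itself $1$-Lipschitz, the dependence on the dimension can be moved into an additive shift.

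\begin{cor}\label{shift}
Under the assumptions of Theorem $\ref{main}\,(1)$,
\[
 P_f\big(11\sqrt{2m}\,I_X+s\big)\leq\alpha_X(s)\qquad\text{for all }s>0.
\]
\end{cor}

\begin{proof}
For $t>10I_X$, monotonicity gives $\alpha_X(t)\leq I_X/t<1/10$. Hence $P_f(\sqrt{2m}\,(I_X+t))<1/2$ by \eqref{key}. Every median of $d_N(f,\mathbb{E}(f))$ is therefore at most $11\sqrt{2m}\,I_X$, and \eqref{levy} applies.
\end{proof}

\begin{rem}
The factor $\sqrt{2m}$ in \eqref{key} cannot be replaced by one of order $o(\sqrt m)$. Indeed, let $X$ be $\mathbb{R}^m$ with the standard Gaussian measure and let $f$ be the identity. Then $\alpha_X(s)\leq e^{-s^2/2}$ for every $m$ (see \cite{ledoux}), while $|f|/\sqrt m\to1$ in probability as $m\to\infty$.
\end{rem}

\begin{rem}
For $p=2$, Ledoux and Oleszkiewicz \cite[Theorem 1]{ledole} compare the tail of a Lipschitz map into $\mathbb{R}^m$ with that of a Gaussian vector, up to universal constants. In that case their result already gives a rate of decay at infinity that is independent of $m$, as in Corollary \ref{shift}. Funano \cite[Remark 4.6]{funano} points out that their bound becomes small with $C_X$, unlike those of Theorem \ref{funano}. Inequality \eqref{key} shares this feature, because under \eqref{hyp}, with $c_X$ and $p$ fixed, both $I_X$ and $\alpha_X(s)$ are $O(C_X)$.
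\end{rem}

\end{document}
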